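# A Short Proof That Neural Networks Approximate Continuous Functionals, with Application to Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorem of T. Chen and H. Chen that a continuous functional on a compact subset of $C$ or $L^p$ can be approximated uniformly by a neural network with one hidden layer. The network reads the values, or the local averages, of its input on a uniform grid. The activation is any bounded sigmoidal function, continuous or not. We observe that a Gaussian-weighted mean of finitely many values of the functional is a quotient of two exponential sums. A geometric series removes the denominator, and a staircase of sigmoids replaces each exponential. The argument quotes no density, extension or duality theorem, and it covers the scalar, vector and multivariate cases together.

**Key words:** Neural networks, continuous functional, exponential sums, geometric series, dynamical systems.

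## 1 Introduction

In 1989, Cybenko [3] and Hornik, Stinchcombe and White [4] proved that sigmoidal networks with one hidden layer approximate continuous functions on compact subsets of $\mathbf R^n$. The first proof used the Hahn–Banach and Riesz theorems, and the second used the Stone–Weierstrass theorem. Chen, Chen and Liu [5] showed that the sigmoid need only be bounded. Sun and Cheney [6] treated ridge functions on Banach spaces.

In 1993, Chen and Chen [1] proved that a continuous functional $f(u)$ on a compact subset of $C[a,b]$ is a uniform limit of sums

$$\sum_{i=1}^N c_i\,\sigma\Big(\sum_{j=0}^m \xi_{i,j}\,u(x_j)+\theta_i\Big),$$

and that the same holds in $L^p[a,b]$ with local averages in place of point values. Their proof extends $f$ to a convex set, applies the compactness criteria in $C$ and $L^p$, and builds auxiliary functionals from nearest-point projections. It ends by quoting the finite-dimensional theorem. Their later treatment [2] also reduces the problem to that theorem.

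A shorter route applies the Stone–Weierstrass theorem to exponentials of linear functionals and then approximates each exponential by a network. Ismailov [7, 8] carries this out in topological vector spaces. In [8, Theorem 2.3] he recovers the point-value form for continuous $\sigma$, using also the Tietze, Riesz and Arzelà–Ascoli theorems. For Hilbert space inputs, Krylov and Penkin [9] combine a projection and a partition of unity with the Stone–Weierstrass theorem, while Sonoda et al. [10] construct approximants through a ridgelet transform. In $\mathbf R^n$, Monico [11] and Sung [12] give elementary proofs, but with three and two hidden layers respectively.

*Can the full theorem of [1], with one hidden layer, be proved briefly without relying on another approximation theorem?* We do so with three short lemmas. Section 2 contains the statements, a comparison with earlier arguments, and the proof. Section 3 derives the application to dynamical systems.

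## 2 Approximations of Continuous Functionals

Let $B=\prod_{k=1}^n[a_k,b_k]$, where $a_k<b_k$. We consider the spaces $C(B,\mathbf R^q)$ and $L^p(B,\mathbf R^q)$, $1\le p\le\infty$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm. Following [1], a function $\sigma:\mathbf R\to\mathbf R$ is *generalized sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

The uniform grid of order $m$ is

$$\Gamma_m=\Big\{\big(a_k+j_k(b_k-a_k)/m\big)_{k=1}^n:\ j_1,\dots,j_n\in\{0,\dots,m\}\Big\}.$$

For $u\in L^p(B,\mathbf R^q)$, extended by zero outside $B$, and for $h>0$, put

$$u_h(x)=\frac1{(2h)^n}\int_{x+[-h,h]^n}u(t)\,dt.$$

This is continuous in $u$ by Hölder's inequality, and in $x$ by dominated convergence.

We need one more fact about integrals: an integrable function whose integral over every dyadic cube in $B$ is zero vanishes almost everywhere on $B$. Indeed, each open subset of the interior of $B$ is a countable nonoverlapping union of such cubes. So the integral vanishes over these open sets, and by outer regularity over all measurable subsets of $B$.

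### 2.1 Main Results

**Theorem 1** *Let $U\subset L^p(B,\mathbf R^q)$ be compact, let $f:U\to\mathbf R$ be continuous, and let $\sigma$ be bounded and generalized sigmoidal. For every $\epsilon>0$ there are $h>0$, positive integers $m,N$, real numbers $c_i,\theta_i$ and vectors $\xi_i\in\mathbf R^{q(m+1)^n}$ such that*

$$\Big|f(u)-\sum_{i=1}^N c_i\,\sigma(\xi_i\cdot Su+\theta_i)\Big|<\epsilon\qquad\text{for all }u\in U,\tag{1}$$

*where $Su=(u_h(x))_{x\in\Gamma_m}$.*

**Theorem 2** *The same statement holds for compact $U\subset C(B,\mathbf R^q)$, with $Su=(u(x))_{x\in\Gamma_m}$ and no parameter $h$.*

### 2.2 Remarks

**Remark 1:** Theorem 1 contains Theorems 1 and 3 of [1], and Theorem 2 contains Theorems 2 and 4 of [1]. The restriction $1<p<\infty$ made there is not needed, because we do not use strict convexity. The function $\sigma$ need not be monotone, continuous or even measurable.

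**Remark 2:** The ingredients are classical. The plan of passing through exponential sums is that of [7, 8] and, with trigonometric sums, of [4]. Lemma 3 is a version of the usual staircase construction; see [2, 5].

Normalized kernel means go back to Nadaraya and Watson [13], and it is well known that normalized Gaussian weights are a softmax of affine functions. Nguyen, Lloyd-Jones and McLachlan [14] proved that softmax means are dense, using the Stone–Weierstrass theorem. Logarithms of quotients of exponential sums are studied in [15], and a mean of finitely many values of $f$ is an intermediate step in [9].

Our contribution is to estimate the softmax mean directly and to expand its denominator in a geometric series, which leaves a single hidden layer. We have not found this proof in the literature.

**Remark 3:** Compared with the exponential route, there are two savings.

First, the samples are chosen before the network is built, using only finite subcovers. We never extend $f$, reconstruct an input from its samples, or discretize a linear functional inside $\sigma$. That last step is where [8, Theorem 2.3] needs $\sigma$ to be continuous.

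Second, the work done there by the Stone–Weierstrass theorem is done here by one estimate and one identity, (4) and (5) below. The usual proof of that theorem requires polynomial approximation of $|t|$, closure under maxima and minima, two-point interpolation and two covering arguments.

### 2.3 Proofs of Main Results

Both theorems are proved in the same three steps.

**Step 1:** Choose $S$ so that inputs with nearby samples have nearby values of $f$.

**Step 2:** Approximate $f$ by a sum of exponentials of the samples.

**Step 3:** Approximate the exponential function by sigmoids.

Throughout, $U$ is nonempty and $\epsilon>0$ is fixed.

**Lemma 1** *There are $\delta>0$ and a map $S$, of the form stated in the relevant theorem, such that for all $u,v\in U$,*

$$|f(u)-f(v)|\ge\epsilon\quad\Longrightarrow\quad|Su-Sv|\ge2\delta.\tag{2}$$

**Proof.** The set

$$D=\{u-v:\ u,v\in U,\ |f(u)-f(v)|\ge\epsilon\}$$

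is compact and does not contain $0$. If it is empty, any $S$ and $\delta$ will do. Otherwise it suffices to find $S$ with no zero on $D$. Since $S$ is linear and continuous, we can then take $2\delta=\min_{w\in D}|Sw|$.

*The space $C$.* Each $w\in D$ is nonzero at some point $x$ of the dense set $\bigcup_m\Gamma_m$. The sets $\{w:w(x)\ne0\}$ are open, so finitely many such points serve for all of $D$. They lie in a single grid, because $\Gamma_m\cup\Gamma_{m'}\subset\Gamma_{mm'}$.

*The space $L^p$.* Each $w\in D$ has nonzero integral over some dyadic cube in $B$. Again finitely many cubes serve for all of $D$. After subdividing them, we may assume that they have a common side $2h$. Then for each $w\in D$ the continuous function $w_h$ is nonzero somewhere in $B$, namely at the center of one of the cubes. Now choose $m$ as in the preceding paragraph, with $w_h(x)$ in place of $w(x)$. $\square$

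Fix such $S$ and $\delta$. An *exponential sum* is a finite linear combination of functions $u\mapsto e^{\xi\cdot Su}$. Constants are exponential sums, and so are sums and products of exponential sums.

**Lemma 2** *There is an exponential sum $g$ with $|f-g|<3\epsilon$ on $U$.*

**Proof.** By compactness, choose $v_1,\dots,v_r\in U$ such that every $Su$, $u\in U$, is within $\delta$ of some $Sv_j$. For $\lambda>0$ put

$$E_i(u)=e^{\lambda(2Sv_i\cdot Su-|Sv_i|^2)}=e^{\lambda|Su|^2}\,e^{-\lambda|Su-Sv_i|^2}.\tag{3}$$

By the first expression, $P=\sum_i f(v_i)E_i$ and $Q=\sum_iE_i$ are exponential sums.

Let $u\in U$, and take $j$ with $|Su-Sv_j|\le\delta$. If $|f(u)-f(v_i)|\ge\epsilon$, then (2) and the second expression in (3) give

$$\frac{E_i(u)}{Q(u)}\le\frac{E_i(u)}{E_j(u)}\le e^{-3\lambda\delta^2}.$$

The weights $E_i/Q$ are positive and sum to $1$. Hence

$$\Big|f(u)-\frac{P(u)}{Q(u)}\Big|\le\sum_{i=1}^r|f(u)-f(v_i)|\,\frac{E_i(u)}{Q(u)}\le\epsilon+2r\|f\|e^{-3\lambda\delta^2}.\tag{4}$$

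Fix $\lambda$ so large that the right side is less than $2\epsilon$.

The function $Q$ is continuous and positive on the compact set $U$. With $c=1/\max_UQ$, we have $0\le1-cQ\le1-c\min_UQ<1$. Therefore

$$\frac PQ=cP\sum_{k=0}^\infty(1-cQ)^k\tag{5}$$

uniformly on $U$. Every partial sum is an exponential sum. Take for $g$ one that is within $\epsilon$ of $P/Q$. $\square$

**Lemma 3** *For every $T\in\mathbf R$, the function $e^t$ is a uniform limit on $(-\infty,T]$ of finite linear combinations of functions $\sigma(\beta t+\theta)$.*

**Proof.** Let $H$ be the indicator function of $[0,\infty)$. Given $\eta>0$, take an integer $K\ge e^T/\eta$ and put $t_k=\log(k\eta)$ for $k=1,\dots,K$. For $t\le T$, the staircase

$$\eta\sum_{k=1}^KH(t-t_k)=\eta\lfloor e^t/\eta\rfloor$$

is within $\eta$ of $e^t$.

Choose $R>0$ such that $|\sigma(s)-H(s)|\le1/K$ for $|s|\ge R$. Then choose $\beta>0$ such that the numbers $\beta t_k$ are at least $2R$ apart. For each $t$, at most one index $k$ satisfies $|\beta(t-t_k)|<R$. The difference $|\sigma(\beta(t-t_k))-H(t-t_k)|$ is at most $1+\|\sigma\|$ for that index, and at most $1/K$ for each of the others. Thus

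$$\Big|e^t-\eta\sum_{k=1}^K\sigma\big(\beta(t-t_k)\big)\Big|\le(3+\|\sigma\|)\,\eta\qquad(t\le T).\qquad\square$$

**Proof of Theorems 1 and 2.** Write the function of Lemma 2 as $g(u)=\sum_j\gamma_je^{\zeta_j\cdot Su}$. Its finitely many exponents are bounded above on $U$ by some $T$. By Lemma 3, there is a finite linear combination $\psi(t)$ of functions $\sigma(\beta t+\theta)$ such that

$$|e^t-\psi(t)|\le\frac{\epsilon}{1+\sum_j|\gamma_j|}\qquad(t\le T).$$

Then $\sum_j\gamma_j\psi(\zeta_j\cdot Su)$ is a network of the form in (1). On $U$ it is within $\epsilon$ of $g$, and so its distance from $f$ is less than $4\epsilon$. Starting with $\epsilon/4$ in place of $\epsilon$ gives (1). $\square$

**Remark 4:** The proof applies unchanged when $f$ takes values in a real normed space $Y$. Absolute values of values of $f$ become norms. The coefficients of $P$, of $g$ and of the network lie in $Y$, while $Q$ remains scalar.

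Also, $\sigma$ enters only through Lemma 3, and only on a bounded interval. Hence $\sigma$ may be replaced by any activation whose one-variable networks approximate $e^t$ uniformly on every compact interval. This covers the activations in [1, Remark 4].

## 3 Application to Dynamical Systems

We now recover Theorem 5 of [1] by the truncation argument used there.

Let $U$ be a set of inputs $u:\mathbf R^n\to\mathbf R^{q_1}$, and fix $\alpha\in\mathbf R^n$. For $a>0$, let $B_a=\alpha+[-a,a]^n$, and let $W_au$ equal $u$ on $B_a$ and $0$ elsewhere. A system $G$ assigns an output $\mathbf R^n\to\mathbf R^{q_2}$ to each $u\in U$ and to each truncation $W_au$. We assume the following.

1. For each $a>0$, the restrictions $u|_{B_a}$, $u\in U$, form a compact set $U_a$ in $C(B_a,\mathbf R^{q_1})$ or in $L^p(B_a,\mathbf R^{q_1})$.
2. Each map $f_a:u|_{B_a}\mapsto(GW_au)(\alpha)$ is continuous on $U_a$.
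3. The system has approximately finite memory at $\alpha$: for each $\epsilon>0$ there is $a>0$ such that $|(Gu)(\alpha)-(GW_au)(\alpha)|<\epsilon$ for all $u\in U$.

**Theorem 3** *Assume 1–3, and let $\sigma$ be bounded and generalized sigmoidal. For every $\epsilon>0$ there are $a>0$, a sampling map $S$ on $B_a$ as in Theorem 1 or 2, and finitely many parameters $\xi_i$, $\theta_i$ and $c_i\in\mathbf R^{q_2}$ such that*

$$\Big|(Gu)(\alpha)-\sum_{i=1}^Nc_i\,\sigma\big(\xi_i\cdot S(u|_{B_a})+\theta_i\big)\Big|<\epsilon\qquad\text{for all }u\in U.$$

**Proof.** Choose $a$ from assumption 3 with tolerance $\epsilon/2$. Then approximate $f_a$ within $\epsilon/2$ by Theorem 1 or 2, using Remark 4 with $Y=\mathbf R^{q_2}$. $\square$

## 4 Conclusion

The approximation theorems of [1] follow from compactness, a weighted mean, a geometric series and a staircase. The main point is the identity (3): the quadratic term of a Gaussian weight cancels under normalization, so only exponentials of affine functions remain. Like [1], the argument gives no useful bound on the number of neurons.

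## References

[1] T. Chen and H. Chen, "Approximations of continuous functionals by neural networks with application to dynamic systems", *IEEE Trans. Neural Networks*, Vol. 4, pp. 910–918 (1993).

[2] T. Chen and H. Chen, "Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems", *IEEE Trans. Neural Networks*, Vol. 6, pp. 911–917 (1995).

[3] G. Cybenko, "Approximation by superpositions of a sigmoidal function", *Math. Control Signals Systems*, Vol. 2, pp. 303–314 (1989).

[4] K. Hornik, M. Stinchcombe and H. White, "Multilayer feedforward networks are universal approximators", *Neural Networks*, Vol. 2, pp. 359–366 (1989).

[5] T. Chen, H. Chen and R.-W. Liu, "A constructive proof of Cybenko's approximation theorem and its extensions", *Computing Science and Statistics*, Proc. 22nd Symposium on the Interface, pp. 163–168 (1990).

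[6] X. Sun and E. W. Cheney, "The fundamentality of sets of ridge functions", *Aequationes Math.*, Vol. 44, pp. 226–235 (1992).

[7] V. E. Ismailov, "Universal approximation theorem for neural networks with inputs from a topological vector space", arXiv:2409.12913 (2024).

[8] V. E. Ismailov, "Universality of shallow and deep neural networks on non-Euclidean spaces", arXiv:2602.23381 (2026).

[9] A. Krylov and M. Penkin, "Universal approximation of continuous functionals on compact subsets via linear measurements and scalar nonlinearities", arXiv:2602.03290 (2026).

[10] S. Sonoda, L. Galimberti, Y. Xu, I. Ishikawa and M. Ikeda, "Constructive universal approximation by infinite-dimensional neural networks via Gaussian-weighted ridgelet transform", arXiv:2610.24293 (2026).

[11] C. Monico, "An elementary proof of a universal approximation theorem", arXiv:2406.10002 (2024).

[12] C. Sung, "Geometric separation and constructive universal approximation with two hidden layers", arXiv:2602.12482 (2026).

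[13] E. A. Nadaraya, "On estimating regression", *Theory Probab. Appl.*, Vol. 9, pp. 141–142 (1964); G. S. Watson, "Smooth regression analysis", *Sankhyā Ser. A*, Vol. 26, pp. 359–372 (1964).

[14] H. D. Nguyen, L. R. Lloyd-Jones and G. J. McLachlan, "A universal approximation theorem for mixture of experts models", arXiv:1602.03683 (2016).

[15] G. C. Calafiore, S. Gaubert and C. Possieri, "A universal approximation result for difference of log-sum-exp neural networks", arXiv:1905.08503 (2019).
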